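# In-context classification by a softmax attention head: ridgeless learning curves and heavy-tailed logits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study in-context binary classification by one softmax attention head that averages the context labels. Prompts have isotropic Gaussian covariates in dimension $d$ and a latent logistic teacher. The head globally minimises, up to vanishing error, the unregularised logistic loss on $n\sim t\,d^2\log\log d$ prompts. For context length $\ell\propto d$, we prove that the test error stays at chance until an explicit value of $t$ and then drops discontinuously. For $\ell=d^{\kappa+o(1)}$ with $\kappa>1$, we determine the separability boundary as a function of the teacher and of $\kappa$. If the queries are normalised, or the attention matrix obeys a mild spectral bound, we also prove a variational formula for the training loss. Beyond the boundary, the test logit is then a multiple of the teacher logit plus independent noise, with coefficients that solve the variational problem. The noise is Gaussian for $\kappa\le2$ and stable with infinite variance for $\kappa>2$. In the stable case, the most confident predictions of the limiting law are no better than guesses.

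## 1 Introduction

A model that learns in context must first acquire its inference rule from finitely many pretraining prompts. For linear attention, the effect of this finite sample can be computed sharply, because the reduced training problem is convex (Lu et al., 2025). Rysmakhanov et al. (2026) carried this programme to classification. By a cavity calculation with $n\propto d^2$ and $\ell\propto d$, they predicted a separability boundary, a Gaussian test logit and its calibration curve. Their softmax experiments departed from these predictions. They left open how calibration and the role of context length change with the architecture.

Training a softmax head is not a convex problem. Existing theory includes population analyses of in-context regression (Chen et al., 2024) and worst-case capacity bounds (Edelman et al., 2022; Yang et al., 2026). Barnfield et al. (2025) conjecture a sharp separability threshold for attention with frozen query weights, and Lavie et al. (2026) find a first-order transition in a Bayesian theory of copying. For committee machines, the replica calculation of Zavatone-Veth and Pehlevan (2021) indicates that rougher units can raise capacity at most logarithmically. These works do not determine what a softmax head predicts once it has minimised its empirical loss.

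Here we answer that question rigorously for the data model of Rysmakhanov et al. (2026), on the scale $n\asymp d^2\log\log d$.

- We locate the separability boundary for proportional and for polynomially longer contexts.
- For proportional contexts, a range of sample sizes beyond this boundary still gives chance performance. Learning then begins discontinuously.
- For longer contexts, with normalised queries or a spectral bound, we obtain the training loss. Beyond the boundary we also characterise the test logit, the test errors and the learned attention temperature.
- In that setting, the logit noise changes from Gaussian to heavy-tailed as the context exponent passes $2$. This reverses the relation between extreme confidence and accuracy.

## 2 Data and model setup

**Data generation.** Fix $\beta>0$ and let $\sigma(z)=(1+e^{-z})^{-1}$. Each prompt has its own task $w$, uniform on the unit sphere of $\mathbb R^d$. The covariates $x_1,\dots,x_\ell,x_q$ are independent $\mathcal N(0,I_d)$ vectors. Their labels lie in $\{\pm1\}$ and are conditionally independent, with $\mathbb P(y=1\mid x,w)=\sigma(\beta w^\top x)$.

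Write $(G,Y)=(w^\top x_q,y_q)$ and $X=YG$. With $h$ the binary entropy in nats, put
$$c_\beta=\mathbb E X=\mathbb E[G\tanh(\beta G/2)],\qquad H=\mathbb E\,h(\sigma(\beta G)).$$
Thus $H$ is the loss of the Bayes logit $\beta G$.

**Model and estimator.** The parameters $\Theta=(A,\rho,v)$ are a $d\times d$ matrix with $\|A\|_F=1$, an inverse temperature $\rho>0$ and a gain $v\in\mathbb R$. The logit is
$$r_\Theta=v\sum_{i=1}^\ell\pi_iy_i,\qquad \pi_i=\frac{e^{u^\top x_i}}{\sum_je^{u^\top x_j}}. \tag{1}$$
We consider three versions of the query vector $u$.

- The *plain head* has $u=\rho Ax_q$, so its query–key matrix is arbitrary.
- The *flat head* is the plain head restricted to $\|A\|_{\rm op}\le d^{-1/4}$.
- The *normalised head* has $u=\rho Ax_q/|Ax_q|$, with $u=0$ if $Ax_q=0$.

Given $n$ independent prompts with empirical average $\mathbb P_n$, let
$$\widehat{\mathcal L}(\Theta)=\mathbb P_n[-\log\sigma(y_qr_\Theta)]. \tag{2}$$
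The infimum need not be attained. A *trained head* is any measurable $\widehat\Theta$ with $\widehat{\mathcal L}(\widehat\Theta)\le\inf\widehat{\mathcal L}+o_P(1)$. Its *test law* is the law of $(G,Y,r_{\widehat\Theta})$ on a fresh prompt, given the training set. Laws are compared in the Lévy–Prokhorov metric, and limits of data-dependent quantities are in probability.

**Asymptotic assumptions.** We let $d\to\infty$ with
$$\frac{n}{d^2\log\log d}\to t\in(0,\infty),\qquad B:=\frac1{2t}.$$
Contexts are either *proportional*, meaning $\ell/d\to\alpha\in(0,\infty)$, or *long*, meaning $\log\ell/\log d\to\kappa\in(1,\infty)$.

## 3 High-dimensional characterisation

### 3.1 Population limits

While the attention average in (1) is small, it is close to the signal $c_\beta w^\top u$ plus noise from the context (Lemma 1). For bounded $|u|$, the noise has variance about $e^{|u|^2}/\ell$. With long contexts, the choice $A=I/\sqrt d$, $\rho=1$, $v=\beta\sqrt d/c_\beta$ therefore recovers the Bayes logit.

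With proportional contexts, the signal-to-noise ratio is largest at $|u|=1$, as Chen et al. (2024) found for regression. Define $\chi_*>0$, $m_*>0$ and $\mathcal E_*$ by
$$\chi_*^2=\frac{\alpha c_\beta^2}{e+\alpha c_\beta^2},\qquad \mathbb E[G\tanh(m_*G/2)]=\chi_*c_\beta,\qquad \mathcal E_*=\mathbb E\,h(\sigma(m_*G)).$$
These will be the optimal correlation, scale and loss.

A finite sample gives the head another option. When $\rho\asymp\sqrt{\log\ell}$, very small changes of $A$ resample the context noise and leave the signal fixed. There are about $e^{Bn}$ such resamplings to choose from. Training can thus spend $B$ nats per prompt on making the noise favourable.

### 3.2 Finite-sample results: order parameters

For long contexts, let $\xi$ be a symmetric stable variable, independent of $(G,Y)$, with distribution function $F$ and index
$$p=\begin{cases}2,&1<\kappa\le2,\\[2pt] \dfrac{\sqrt{2\kappa}}{\sqrt{2\kappa}-1},&\kappa>2.\end{cases} \tag{3}$$
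We take $\xi$ standard Gaussian if $p=2$. Otherwise its Lévy measure gives mass $(1-p/2)x^{-p}$ to the complement of $[-x,x]$. For $m,s\ge0$, define
$$\Psi_{m,s}(\lambda)=-\mathbb E_X\log\mathbb E_\xi\big[\sigma(mX+s\xi)^\lambda\big],\qquad J(m,s)=\sup_{\lambda>0}\frac{\Psi_{m,s}(\lambda)-B}{\lambda}, \tag{4}$$
$$J_*=\inf_{m,s\ge0}J(m,s),\qquad B_c=\min_{\gamma\ge0}\mathbb E[-\log F(\gamma X)]. \tag{5}$$
For proportional contexts, set $B_c=\log2$.

> **Result 1: Order parameters.** For long contexts, $H\le B_c<\log2$. If $B\ge B_c$, then $J_*=0$. If $B<B_c$, then $0<J_*<\min\{H,\log2-B\}$, and the minimisers of $J$ form a nonempty compact set $\mathcal M\subset(0,\infty)^2$.

Call the training set *separable* if some $\Theta$ has $y_qr_\Theta>0$ on every training prompt. The next result is the softmax counterpart of the linear thresholds of Cover (1965) and Candès and Sur (2020).

> **Result 2: Separability boundary.** Take any of the three heads and either context regime. The probability of separability tends to $1$ if $t<1/(2B_c)$ and to $0$ if $t>1/(2B_c)$.

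### 3.3 Finite-sample results: test logit and test error

> **Result 3: Long contexts.** Take the normalised or the flat head. Then $\inf\widehat{\mathcal L}\to J_*$. If $t>1/(2B_c)$, every trained head has the following properties.
>
> (a) For some possibly data-dependent $(m,s)\in\mathcal M$, the test law is within $o_P(1)$ of the law of
> $$(G,\;Y,\;mG+s\xi).$$
> (b) Up to $o_P(1)$, the test cross-entropy and classification error are
> $$\mathcal E_{\rm CE}=\mathbb E\log(1+e^{-mX-s\xi}),\qquad \mathcal E_{\rm class}=\mathbb E\,F(-mX/s).$$
> (c) The ratio $\widehat\rho^{\,2}/\log d$ tends to $\kappa-1$ if $\kappa\le2$, and to $(\sqrt{2\kappa}-1)^2$ if $\kappa\ge2$.
>
> (d) On test contexts of length $d^{\kappa'+o(1)}$, the classification error tends to $1/2$ if $1<\kappa'<\kappa$, and to the Bayes error $\mathbb P(X<0)$ if $\kappa'>\kappa$.

> **Result 4: Proportional contexts.** Take any of the three heads, and let $t_*=1/(2(\log2-\mathcal E_*))$. Then
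> $$\inf\widehat{\mathcal L}\to\min\{\mathcal E_*,(\log2-B)_+\}.$$
> Every trained head has the following properties.
>
> (a) If $t<t_*$, its classification error tends to $1/2$.
>
> (b) If $t>t_*$, its test law tends to that of $\big(G,Y,m_*(\chi_*G+\sqrt{1-\chi_*^2}\,G')\big)$, where $G'$ is an independent standard Gaussian.
>
> (c) If $t\ge1/(2\log2)$, its mean predictive entropy $\mathbb E\,h(\sigma(r_{\widehat\Theta}))$ on fresh prompts has the same limit as the training loss.

The proofs are in Appendices A–E.

## 4 Findings

**Training creates the noise.** With long contexts the architecture can represent the Bayes logit. In the setting of Result 3(a), however, every minimiser has $m>0$ and $s>0$. The head sharpens its attention until the noise is comparable to the signal, because it can use that noise to fit labels. Its error is
$$\mathcal E_{\rm class}=\tfrac12-\mathbb E\big[(F(m|G|/s)-\tfrac12)\tanh(\beta|G|/2)\big],$$
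which lies strictly between the Bayes error and $1/2$. This happens although $n/d^2$ and $\ell/d$ both diverge. In that double limit, Rysmakhanov et al. (2026) predict that linear attention is Bayes optimal.

**Calibration.** Under the law in Result 3(a), the probability of class $1$ at logit value $r$ is
$$\mathbb P(Y=1\mid r)=\frac{\mathbb E[\sigma(\beta G)F'((r-mG)/s)]}{\mathbb E[F'((r-mG)/s)]}.$$
For $\kappa\le2$, Gaussian conditioning shows that this tends to $1$ as $r\to\infty$. For $\kappa>2$, the stable density is positive and satisfies $F'(z)\sim C|z|^{-1-p}$. Hence $F'(z-x)/F'(z)$ tends to $1$ and is bounded by $C(1+|x|)^{1+p}$. Dominated convergence gives
$$\mathbb P(Y=1\mid r)\to\tfrac12\qquad\text{as }|r|\to\infty.$$
Extreme confidence then signals a large noise event and says nothing about the label.

**Effect of test-time context length.** By Result 3(c) and (d), training tunes the temperature to the training length. Any smaller context exponent above $1$ gives chance performance, and any larger one gives the Bayes error.

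**Location of the critical batch size.** With proportional contexts, separability ends at $t=1/(2\log2)$, but learning waits until the larger value $t_*$. The training loss and the mean predictive entropy are continuous at $t_*$, while the test error jumps. With long contexts, the boundary depends on the teacher through (5). For $\kappa\le2$, the constant $B_c$ is the cross-entropy of the best probit fit to the logistic teacher.

## 5 Beyond the reduced model

Our head reads only the labels through its values and has no bias. We do not treat general value matrices, several heads or depth.

For the unrestricted plain head with long contexts, we prove Result 2 and the bound $\inf\widehat{\mathcal L}\le J_*+o_P(1)$, but not the matching lower bound. Large singular values can make the noise level vary between queries, and we have not excluded that this helps. We also do not prove that $\mathcal M$ is a single point.

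The results concern global minimisers, which gradient descent need not find. They hold to leading order in $\log\log d$ and are not numerical predictions at moderate dimension.

## 6 Conclusion

For the heads covered by Results 3 and 4, unregularised training acts like a selection among $e^{Bn}$ resamplings of the context noise. With proportional contexts, using this freedom destroys the signal, so learning arrives abruptly. With long contexts, signal and fitted noise coexist, and beyond quadratic length the noise is heavy-tailed. How much of this freedom an efficient algorithm can use remains open.

## Appendix A: A single prompt

**Notation.** Put $L=\sqrt{\log\ell}$, so that $d^2\log L=(B+o(1))n$. Constants $c,C>0$ do not depend on $d$, and *polynomially small* means $O(d^{-c})$. The standard Gaussian density and upper tail are $\phi$ and $\bar\Phi$. We have $r_\Theta=v\tanh\Lambda(u)$, where
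$$\Lambda(u)=\frac12\log\frac{\sum_{y_i=1}e^{u^\top x_i}}{\sum_{y_i=-1}e^{u^\top x_i}}.$$
Write $R=|u|$ and $S=\sqrt d\,w^\top u/R$, with $S=0$ if $u=0$. Let $q_i\ge\pi_i$ be the attention weights normalised within each label class.

A *null context* has fair labels independent of its Gaussian covariates. Its scores are $Rg_i$ with $g\sim\mathcal N(0,I_\ell)$, and its quantities carry a superscript $0$. The law of $\Lambda^0$ is symmetric. The event that all labels agree has probability $2^{1-\ell}$ and is absorbed in the error terms.

**Standard tools.** Besides Gaussian concentration, we use the following facts. In (T1) and (T2), $g$ and $g'$ are standard Gaussian vectors with correlation $\cos\psi$, where $0\le\psi\le\pi/2$.

- **(T1)** If a smooth set $E$ has Gaussian surface area $\mathsf A$, then $\mathbb P(g\in E,g'\notin E)\le\psi\mathsf A/\sqrt{2\pi}$ (Ledoux, 1994).
- **(T2)** Hypercontractivity: $\mathbb E f(g)f'(g')\le\|f\|_{1+\cos\psi}\|f'\|_{1+\cos\psi}$.
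- **(T3)** Sudakov's inequality: $k$ vectors $e_j$ at mutual distance at least $\delta$ satisfy $\mathbb E\max_je_j^\top g\ge c\delta\sqrt{\log k}$.
- **(T4)** Sets defined by a fixed Boolean formula in polynomial inequalities of bounded degree in $k$ parameters have VC dimension $O(k)$ (Goldberg and Jerrum, 1995). Their empirical frequencies converge uniformly if $k=o(n)$.
- **(T5)** Suppose the $U_i$ are i.i.d. and symmetric for each $\ell$, with $\ell\,\mathbb E\min(1,U^2)=1$ and $\ell\,\mathbb P(|U|>x)\to\Pi(|\cdot|>x)$ for all $x>0$. Then $\sum_{i\le\ell}U_i$ tends to the symmetric infinitely divisible law with Lévy measure $\Pi$ and Gaussian variance $1-\int\min(1,x^2)\,d\Pi$ (Kallenberg, 2002, Chapter 15).

Throughout this appendix, $x_q$ and the query vectors are fixed.

### Step 1. Signal plus noise

**Lemma 1.** *Let $E$ be a subspace of dimension at most two, and let $\delta=|P_Ew|$. With probability $1-O(1/\ell)$ we have $\delta\le3L/\sqrt d$. Given any such $w$, and $y_q$, the context can be coupled to a null context so that, with probability $1-O(1/\ell)$,*
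$$|\Lambda(u)-\Lambda^0(u)-c_\beta w^\top u|\le CL^4|u|/d\quad\text{for all }u\in E.$$
*On the same event, $|q|=(1+o(1))|q^0|$ whenever $|u|\le4L$.*

*Proof.* The first claim follows from $\mathbb P(\delta^2>x)\le(1-x)^{(d-2)/2}$.

Given $w$, the labels are fair. Given also $y_i=y$, the vector $P_Ex_i$ is standard Gaussian except for its coordinate along $P_Ew$. That coordinate has density $\phi(z)(1+y\,\mathsf T_\delta(z))$, where
$$\mathsf T_\delta(z)=\mathbb E\tanh\big(\tfrac\beta2(\delta z+\sqrt{1-\delta^2}\,G')\big). \tag{6}$$
Taylor expansion and Gaussian integration by parts give $\mathsf T_\delta(z)=c_\beta\delta z+O(\delta^2(1+z^2))$.

On $|z|\le5L$, this density therefore agrees with $\phi(z-c_\beta\delta y)$ up to a factor $1+O(L^4/d)$. Both have mass at most $\ell^{-10}$ elsewhere. So on $|z|\le3L$ their lower and upper tails also agree up to such a factor. Since $\phi(z)/\bar\Phi(|z|)$ is bounded below, the quantile coupling writes the coordinate as $\zeta_i+c_\beta\delta y_i+O(L^4/d)$ whenever the standard Gaussian $\zeta_i$ has $|\zeta_i|\le2L$. This holds for all $i$ with probability at least $1-2/\ell$.

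Adding $y_ib$ to every score adds $b$ to $\Lambda$ and leaves $q$ unchanged. Moreover $\Lambda$ is $1$-Lipschitz, and each $\log q_i$ is $2$-Lipschitz, in the sup norm of the scores. ∎

The density of $S$ is bounded, so Lemma 1 gives, for every $\theta$,
$$\mathbb P\big(|\Lambda(u)-\theta|\le\eta R/\sqrt d\big)\le C\eta+CL^4/\sqrt d. \tag{7}$$

### Step 2. Stability of the decision

The next lemma is a softmax analogue of Nazarov's surface-area bound for polytopes (see Klivans et al., 2008).

**Lemma 2.** *Fix the labels. Every level set of $g\mapsto\Lambda^0$ has Gaussian surface area at most $\mathsf A(R):=C\min(1+R,L)$. If $R\ge4L$, then $\mathbb E[1/|q^0|]\le3$.*

*Proof.* We drop the superscript on $q$. We have $\partial_i\Lambda^0=Ry_iq_i/2$, so the unit normal is $(y_iq_i/|q|)_i$. If a vector field $U$ has inner product at least $1$ with this normal, the divergence theorem bounds the area by $\mathbb E|g^\top U-\operatorname{div}U|$.

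First let $U$ be the normal itself. Within each class, the Jacobian of $q$ lies between $0$ and $R\operatorname{diag}(q)$, so $\|\nabla U\|_F\le R$. Integration by parts gives
$$\mathbb E(g^\top U-\operatorname{div}U)^2\le\mathbb E|U|^2+\mathbb E\|\nabla U\|_F^2\le1+R^2.$$

Now let $R\ge4L$. Let $q^\pm$ be the two class blocks of $q$, put $U^\pm=q^\pm/|q^\pm|$, and take $U=(U^+,-U^-)$. For one block, set $K=\sum_iU_i^+=1/|q^+|\le\sqrt\ell$. Then
$$\operatorname{div}U^+=R\sum_i\big(U_i^+-(U_i^+)^3\big)\ge R(K-1)\ge0,$$
$$\mathbb E(g^\top U^+)_+\le2L\,\mathbb EK+\ell^{3/2}\phi(2L)\le2L\,\mathbb EK+1.$$
Since $\mathbb E\operatorname{div}U^+=\mathbb E\,g^\top U^+$, these give $\mathbb EK\le3$. The variable $g^\top U^+-\operatorname{div}U^+$ is centred, so its mean absolute value is at most $2(6L+1)$. The other block is identical. ∎

By the coarea formula, every interval $I$ satisfies
$$\mathbb E\big[|q^0|\,\mathbf 1\{\Lambda^0\in I\}\big]\le2\mathsf A(R)|I|/R. \tag{8}$$
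Define the margin $M(u)=L^{-4}R(|q|+d^{-1/2})$ if $R\le4L$, and $M(u)=L^{-5}R$ otherwise.

**Lemma 3.** *The following hold uniformly in $u\ne0$ and $\theta$.*

*(a) $\mathbb P(|\Lambda(u)-\theta|\le M(u))\le C/L$.*

*(b) If $|u'-u|\le L^{-8}R$, then $\mathbb P(|\Lambda(u')-\Lambda(u)|>M(u))\le C/\ell$.*

*(c) If $|u'|=R$ and the angle $\psi$ between $u$ and $u'$ satisfies $\psi\mathsf A(R)\to0$, then $\mathbf 1\{\Lambda(u)>\theta\}=\mathbf 1\{\Lambda(u')>\theta\}$ with probability $1-o(1)$.*

*Proof.* Use Lemma 1, whose error is $o(M(u))$.

(a) Condition on $w$. There are $O(L^2)$ dyadic ranges for $|q^0|\in[\ell^{-1/2},\sqrt2]$. By (8), each contributes $O(L^{-3})$ to the probability that $\Lambda^0$ is within $CL^{-4}R|q^0|$ of a given point. If $R\le4L$, the remaining term of the margin is handled by (7). If $R>4L$, use $\mathbb P(|q^0|<1/L)\le3/L$.

(b) Put $\eta=|u'-u|$. With probability $1-O(1/\ell)$, the signal changes by at most $2L\eta/\sqrt d$ and each null score by at most $2L\eta$. This suffices if $R>4L$ or $|q^0|\ge1/(8L)$.

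Otherwise $L\eta\to0$, so the change $\Delta$ in $\pi^0$ has $|\Delta|\le CL\eta|\pi^0|$. Hoeffding's inequality over the labels gives $|y^\top\pi^0|\le2L|\pi^0|$ and $|y^\top\Delta|\le2L|\Delta|$ with probability $1-O(\ell^{-2})$. The first bound is at most $1/4$. Since $\Lambda^0=\operatorname{artanh}(y^\top\pi^0)$, it changes by at most $CL^2\eta|q^0|=o(M(u))$.

(c) Given $w$, changing the null term alters the decision with probability at most $\psi\mathsf A(R)$, by (T1). The signal changes by $O_P(\psi R/\sqrt d)$. By (7), neither this change nor the coupling error matters. ∎

### Step 3. The law of the noise

Suppose $R/\sqrt{2\log\ell}\to\vartheta\in(0,1)$. Put $V_i=e^{R(g_i-z)}$ and $f_i=\min(1,V_i)$, where $z=z(R)$ solves $\ell\,\mathbb Ef_1^2=1$. Define
$$T=\sum_iy_iV_i,\qquad a=a(R)=\frac{e^{Rz-R^2/2}}{\ell},\qquad \mathsf e(\vartheta)=\begin{cases}\frac12-\vartheta^2,&\vartheta\le\frac12,\\(1-\vartheta)^2,&\vartheta\ge\frac12.\end{cases}$$
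The passage from Gaussian to stable fluctuations is known for the random energy model (Bovier et al., 2002; Ben Arous et al., 2005). We prove the form that we need.

**Lemma 4.**

*(a) $a=\ell^{-\mathsf e(\vartheta)+o(1)}$ and $(\log a)'(R)\asymp L$.*

*(b) $T$ tends to the symmetric stable law of index $\min(2,1/\vartheta)$, normalised as in Section 3.2. Outside an event of polynomially small probability, $\Lambda^0/a-T$ is polynomially small. Also $\tanh(\Lambda^0)/a$ is uniformly integrable, and $\log(|\pi^0|/a)$ is tight.*

*(c) $\mathbb P(T\ge x)\ge e^{-Cx^3}$ for $1\le x\le L$.*

*(d) Let $T,T'$ come from two such query vectors at angle $\psi\le\pi/2$. For $1$-Lipschitz functions $\varphi,\varphi'$ with values in $[0,1]$, we have $|\operatorname{Cov}(\varphi(T),\varphi'(T'))|\le2\ell^{-c\psi^2}$.*

*Proof.* (a) With the Mills ratio $\mu=\bar\Phi/\phi$, the equation for $z$ reads
$$\ell\phi(z)[\mu(z)+\mu(2R-z)]=1.$$
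Comparing exponents shows that $z/\sqrt{2\log\ell}$ tends to $1$ if $\vartheta\ge1/2$, and to $\vartheta+1/(4\vartheta)$ otherwise. This gives the size of $a$. Implicit differentiation identifies $(Rz)'$ with the mean of $\mathcal N(2R,1)$ conditioned to lie below $z$. Hence $(\log a)'=\min(z,2R)-R+O(1)\asymp L$.

(b) Let $p'=\lim z/R$. It equals $1/\vartheta$ if $\vartheta>1/2$ and is at least $2$ otherwise. We have
$$\ell\bar\Phi(z)=\frac{\mu(z)}{\mu(z)+\mu(2R-z)}\to(1-p'/2)_+,\qquad \ell\,\mathbb P(V_1>x)\to(1-p'/2)_+\,x^{-p'}.$$
If $p'<2$, this Lévy measure integrates $\min(1,x^2)$ to $1$. So (T5) gives the stated limit in both cases.

For $1<k<\min(2,p')$, we have $\ell\,\mathbb E[V_1^k;V_1>1]=\ell\phi(z)\mu(z-kR)\le C$. Therefore
$$\mathbb E|T|^k\le\mathbb E\Big(\sum_iV_i^2\Big)^{k/2}\le C.$$
The sum $\Sigma=\sum_iV_i$ has mean $1/a$. It is $\sum_if_i$, of variance at most $1$, plus a nonnegative term of bounded mean. Thus $\mathbb E|a\Sigma-1|\le Ca$ and $\mathbb P(a\Sigma<1/2)\le Ca^2$. Since $\tanh\Lambda^0=T/\Sigma$ and $|\tanh|\le1$, the approximation and uniform integrability follow.

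Finally, $|\pi^0|=|V|/\Sigma$. The norm $|V|$ is tight. It is bounded below in probability because $T/|V|$ is tight and the limit of $T$ has no atom.

(c) Take $k=\lceil16x^2\rceil$ disjoint blocks of $\lfloor\ell/k\rfloor$ tokens. In one block, $\sum f_i^2$ has mean $(1+o(1))/k$ and second moment at most $2/k$. By the Paley–Zygmund inequality, it exceeds $1/(4k)$ with probability at least $c/k$. Applying the same inequality to the signs, the block contributes at least $1/(4\sqrt k)$ to $T$ with probability at least $c/k$. The leftover tokens contribute symmetrically, so $\mathbb P(T\ge x)\ge\frac12(c/k)^k$.

(d) Replace the pairs $(y_iV_i,y_iV_i')$ one at a time by pairs with independent coordinates and the same marginals. When $\varphi\varphi'$ is expanded in the two increments, only the product of the increments can change its expectation. That product is bounded by $f_if_i'$. The covariance is therefore at most $\ell\,\mathbb Ef_1f_1'+\ell\,\mathbb Ef_1\,\mathbb Ef_1'$ in absolute value.

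Now $\|f_1\|_1/\|f_1\|_2\le1/(a\sqrt\ell)\le\ell^{-c}$. Interpolation between $L^1$ and $L^2$ gives $\|f_1\|_{1+\cos\psi}\le\ell^{-1/2-c\tan^2(\psi/2)}$. Apply (T2). ∎

Let $N=\sqrt d\,\Lambda^0/(c_\beta R)$. By Lemma 1,
$$\frac{\sqrt d\,\Lambda}{c_\beta R}=S+N+o_P(1). \tag{9}$$
Call a sequence $R=R_d$ *blind* if $\sup_\theta\mathbb P(|N-\theta|\le K)\to0$ for every $K$. For such a sequence and bounded $S$, the conditional law of $\Lambda$ given $(w,y_q)$ is within $o(1)$ of the law of $\Lambda^0$ in Kolmogorov distance.

For long contexts, let $\vartheta_\kappa$ solve $\mathsf e(\vartheta_\kappa)=1/(2\kappa)$. Then $\min(2,1/\vartheta_\kappa)$ is the index $p$ in (3).

**Lemma 5.** *With proportional contexts, every sequence $R\to\infty$ is blind. With long contexts, there are continuous nondecreasing functions $b_d$ with the following properties for $R\to\infty$.*

- *If $b_d(R)\to b<\infty$, then $R=O(L)$ and $N$ tends in law to $b\xi$.*
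- *If $b_d(R)\to\infty$, then $R$ is blind.*
- *Each limit $b\in(0,\infty)$ is attainable, and it forces $R/\sqrt{2\log\ell}\to\vartheta_\kappa$.*

*Proof.* The norm $|\pi^0|$ increases with $R$, by convexity of $R\mapsto\log\sum_ie^{Rg_i}$. By (8), for any $\eta>0$,
$$\mathbb P(|N-\theta|\le K)\le\mathbb P(|\pi^0|<\eta)+\frac{CK\mathsf A(R)}{\eta\sqrt d}+o(1). \tag{10}$$

For proportional contexts, put $R_0=\min(R,L/4)$. Chebyshev's inequality gives $\ell|\pi^0|^2=(1+o_P(1))e^{R_0^2}$ at $R_0$. Take $\eta=e^{R_0^2/2}/(2\sqrt\ell)$ in (10), and use $\mathsf A(R)\le C(1+R_0)$.

For long contexts, fix a compact subinterval of $(0,1)$ with $\vartheta_\kappa$ in its interior. Put $b_d(R)=\sqrt d\,a(R)/(c_\beta R)$ on the corresponding window of $R$, and extend it by constants. By Lemma 4(a), it increases from at most $d^{-c}$ to at least $d^c$. Inside the window, all claims follow from Lemma 4.

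Above the window, monotonicity gives $|\pi^0|\ge d^{-1/2+c}$ with high probability, and (10) applies. Below it, $|\pi^0|\le d^{-1/2-c}$ with high probability. Since $\tanh\Lambda^0=O_P(|\pi^0|)$, we get $N\to0$. ∎

## Appendix B: Lower bounds on the training loss

We use two elementary estimates. First, $\mathbb P(|Ax_q|\le\eta)\le2\eta$, by Markov's inequality and $\mathbb Ee^{-|Ax_q|^2/\eta^2}\le(1+2/\eta^2)^{-1/2}$. Second,
$$\operatorname{vol}\{\|W\|_F\le\delta\}\le(C\delta/d)^{d^2},\qquad \operatorname{vol}\{\|W\|_{\rm op}\le\delta/\sqrt d\}\ge(c\delta/d)^{d^2}. \tag{11}$$
The latter holds because a standard Gaussian matrix has density at most $1$ and operator norm at most $3\sqrt d$ with probability at least $1/2$. So for $\delta\le1$, the unit Frobenius sphere has a net $\mathcal N(\delta)$ of at most $(C/\delta)^{d^2}$ points with operator-norm accuracy $\delta/\sqrt d$.

### Step 1. Compression

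Let $\bar{\mathbb P}_n$ denote the empirical measure with the training triples $(w,x_q,y_q)$ kept and the contexts integrated out.

**Lemma 6.** *Fix $\bar\rho\in[1,\infty]$. There are deterministic roundings of $A$ and of $(\rho,\theta)$ such that, uniformly over $A$, $\theta$ and $\rho\le\bar\rho$, rounding changes $\mathbf 1\{\Lambda(u)>\theta\}$ on a set of measure $o_P(1)$ under each of $\mathbb P$, $\mathbb P_n$ and $\bar{\mathbb P}_n$.*

*The rounded pair $(\rho,\theta)$ takes polynomially many values. The rounded $A$ takes at most $e^{(B+o(1))n}$ values, and $e^{o(n)}$ values if $\bar\rho<\infty$.*

*Proof.* If $U\in[0,1]$ has mean at most $\eta$, then $\mathbb E\eta^{-U}\le2$. An average of $n$ independent copies thus exceeds $\epsilon$ with probability at most $2^n\eta^{\epsilon n}$. Consequently, $\exp(o(n\log(1/\eta)))$ events, each of probability at most $\eta=o(1)$, have uniformly vanishing measure under $\mathbb P_n$ and $\bar{\mathbb P}_n$. We cover the disagreement set by such events.

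Put $D=d\ell$, $\delta_2=D^{-9}$ and $\delta_1=L^{-10}$. Let $\delta_0=1/(L\log L)$ if $\bar\rho=\infty$, and $\delta_0=1/\log L$ otherwise. Round successively
$$A\mapsto A_2\mapsto A_1\mapsto A_0,\qquad A_j\in\mathcal N(\delta_j).$$
The last net has the required size. Round $\rho$ to a grid of spacing $D^{-9}$ in $[D^{-9},D^9]$, and $\theta/(1+\rho)$ to such a grid in $[-2D,2D]$. Call the resulting pair $(\rho^\circ,\theta^\circ)$, and let $u_j$ be the query vector of $(A_j,\rho^\circ)$.

Call a prompt *regular* if both labels occur, all covariates have norm at most $2\sqrt d$, and $|A_1x_q|\ge(\log L)^{-1/2}$. On a regular prompt, $\Lambda/(1+\rho)$ is bounded by $D$, is $2D$-Lipschitz in $\rho$, and is within $D/\rho$ of its limit as $\rho\to\infty$. Passing to $(A_2,\rho^\circ)$ changes it by $O(D^{-8})$. A disagreement therefore requires one of these events:

1. The prompt is not regular.
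2. It is regular and $|\Lambda(u_2)-\theta^\circ|\le(1+\rho^\circ)D^{-7}$.
3. It is regular and $|\Lambda(u_2)-\Lambda(u_1)|>M(u_1)$.
4. $|\Lambda(u_1)-\theta^\circ|\le M(u_1)$.
5. The decisions at $u_1$ and $u_0$ differ.

Event 2 has polynomially small probability. If $\rho^\circ\ge D^{-3}$, this follows from (7). Otherwise $\Lambda(u_2)$ is within $4dD^{-3}$ of half the log-ratio of the class sizes, whose possible values are at least $2/\ell$ apart. The event then fixes the class sizes and has probability $O(\ell^{-1/2})$. Event 3 has polynomially small probability by Lemma 3(b). There are $\exp(O(d^2\log d))=\exp(o(n\log d))$ events of these two types.

There are $e^{O(n)}$ events of types 1, 4 and 5, so it suffices that each has probability $o(1)$. For type 1 this follows from the small-ball estimate, and for type 4 from Lemma 3(a).

For type 5, the angle between $u_1$ and $u_0$ on a regular prompt is at most $C\delta_0\sqrt{\log L}$. Also $R=O_P(1)$ if $\bar\rho<\infty$. Lemma 3(c) thus settles the normalised head. For the plain head, $|A_1x_q|^2-|A_0x_q|^2$ is centred with variance at most $8/d$. With high probability, rescaling $u_1$ to length $|u_0|$ therefore moves it by less than $L^{-8}|u_1|$. Apply Lemma 3(a) and (b) to this rescaling, and then Lemma 3(c). ∎

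### Step 2. The entropy budget

**Lemma 7.** *Fix $\lambda,\epsilon>0$. Uniformly in $\Theta$,*
$$\lambda\widehat{\mathcal L}(\Theta)+B\ge-\mathbb P_n\log\Big(\epsilon+\mathbb E\big[\sigma(y_qr_\Theta)^\lambda\mid w,x_q,y_q\big]\Big)-o_P(1). \tag{12}$$
*The same holds with the unconditional expectation. For fixed finite $K$ and $\bar\rho$, uniformly over $\rho\le\bar\rho$,*
$$\widehat{\mathcal L}(\Theta)\ge\mathbb E\min\{K,-\log\sigma(y_qr_\Theta)\}-o_P(1). \tag{13}$$

*Proof.* For each value of $y_q$, the function $\varphi=\sigma(y_qr_\Theta)^\lambda$ is continuous and monotone in $\Lambda$. Choose a step function $\varphi'$ between $\varphi+\epsilon/2$ and $\varphi+\epsilon$, with values in $(\epsilon/2)\mathbb Z$. It depends only on $y_q$ and on how many of $O(1/\epsilon)$ thresholds $\Lambda$ exceeds.

Round these comparisons by Lemma 6. This gives $\varphi^\circ\in[\epsilon/2,1+\epsilon]$ from a deterministic family of size at most $e^{(B+o(1))n}$.

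Let a bar denote either expectation in the statement. The product of $\varphi^\circ/\bar\varphi^\circ$ over the training set has mean one. By Markov's inequality and a union bound,
$$\mathbb P_n\log\varphi^\circ\le B+\mathbb P_n\log\bar\varphi^\circ+o_P(1)$$
for the whole family. Lemma 6 lets us replace $\varphi^\circ$ by $\varphi'$ on both sides, which gives (12).

If $\bar\rho<\infty$, there are only $e^{o(n)}$ rounded comparisons. Hoeffding's inequality then gives uniform convergence of the joint distribution function of $(y_q,\Lambda)$. This implies (13). ∎

## Appendix C: The variational problem

Put $\mathsf l=-\log\sigma(mX+s\xi)$. It is integrable because $p>1$. For a conditional law $Q(\cdot\mid X)$ of $\xi$, call its mean relative entropy with respect to the law of $\xi$ its *cost*. The Gibbs variational principle gives
$$J(m,s)\le\mathbb E_Q\mathsf l\quad\text{whenever }Q\text{ has cost at most }B. \tag{14}$$

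For $s>0$, tilt the law of $\xi$ by $e^{-\lambda\mathsf l}$ to obtain $Q_\lambda$. It has mean loss $\Psi'(\lambda)$ and cost $\Psi(\lambda)-\lambda\Psi'(\lambda)$. The cost is continuous, strictly increasing and zero at $\lambda=0$. It diverges as $\lambda\to\infty$, because $Q_\lambda$ escapes to $+\infty$. Let $\lambda_B$ be the value at which the cost is $B$. Differentiating (4) shows that the supremum is attained there, with
$$J(m,s)=\Psi'(\lambda_B). \tag{15}$$

When $m=0$, the density $2\sigma(s\xi)$ has mean loss $\mathbb Eh(\sigma(s\xi))$ and cost $\log2-\mathbb Eh(\sigma(s\xi))$. Vary $s$ in (14), and use $\Psi_{0,s}(1)=\log2$ for the reverse bound. This gives
$$\inf_{s>0}J(0,s)=(\log2-B)_+. \tag{16}$$

**Proof of Result 1.** The function minimised in (5) equals $\log2$ at $\gamma=0$, has negative slope there, and diverges as $\gamma\to\infty$. It is a cross-entropy for $Y$ given $G$. So it has a minimiser $\gamma_*>0$, and $H\le B_c<\log2$.

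Conditioning $\xi$ on $\gamma_*X+\xi>0$ costs $B_c$. If $B\ge B_c$, then (14) gives $J(s\gamma_*,s)\to0$ as $s\to\infty$. Since $J\ge0$, we get $J_*=0$.

Now let $B<B_c$. The function $J$ is lower semicontinuous, and it is positive because $\Psi(\lambda)\to\infty$. If $|(m,s)|\to\infty$, Fatou's lemma gives $\liminf\Psi_{m,s}(\lambda)\ge B_c$ for every $\lambda$. Taking $\lambda$ small shows that $J\to\infty$. Hence $\mathcal M$ is nonempty and compact, and $J_*>0$.

On the axes, $J(m,0)=\mathbb E[-\log\sigma(mX)]\ge H$ and $J(0,s)\ge\log2-B$. Both bounds can be beaten.

- Take $m=\beta$, and give $Q$ the density $1+\eta\operatorname{sign}\xi$, with $\eta>0$ small enough for (14). At $s=0$, the mean loss equals $H$ and has negative derivative in $s$.
- Take the density $2\sigma(s\xi)$ of cost $B$. At $m=0$, the mean loss equals $\log2-B$ and has derivative $-c_\beta\mathbb E_Q\sigma(-s\xi)<0$ in $m$.

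Thus $J_*<\min\{H,\log2-B\}$, and $\mathcal M$ avoids both axes. ∎

## Appendix D: Heads that attain the bounds

We add the prompts sequentially and track the measure of the surviving matrices. This strategy, and the use of Sudakov's inequality within it, follow Talagrand's (2011) treatment of the perceptron.

### Step 1. Nearly independent heads

With long contexts, fix $\gamma>0$ and choose $\rho$ with $b_d(\rho)=1/\gamma$. With proportional contexts, take $\rho=L/4$ and $\gamma=0$, and let $\xi$ be standard Gaussian. In both cases put $a=a(\rho)$, so that $\gamma_d:=c_\beta\rho/(a\sqrt d)\to\gamma$.

For any flat or normalised head, $|R/\rho-1|\le d^{-1/8}$ except with probability $e^{-cd^{1/4}}$. Then $a(R)/a-1$ is polynomially small. Lemmas 1 and 4 give
$$\tanh(\Lambda)/a\quad\text{is uniformly integrable.} \tag{17}$$
Indeed, the exceptional events of Lemma 1 contribute only $O(1/(\ell a))=o(1)$.

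Fix $\epsilon\in(0,1/4)$ and put $\delta=L^{\epsilon-1}$. Let $\nu_0$ be uniform on $\{\|W-I\|_{\rm op}\le L^{-\epsilon}\}$. Each $W$ gives a matrix $A=W/\|W\|_F$ that is admissible for all three heads.

Call a probability measure $\nu$ *diffuse* if $\nu\le L^{(1-4\epsilon)d^2}\nu_0$. Call $W,W'$ *far* if the unit vectors along $Wx_q$ and $W'x_q$ are at least $\delta$ apart with probability at least $1-e^{-\sqrt d}$.

**Lemma 8.** *Two independent samples from a diffuse measure are far with probability at least $1-e^{-d}$.*

*Proof.* Suppose the unit vectors are within $\delta$ and $|x_q|\le2\sqrt d$. Then $|(W-kW')x_q|\le5\delta\sqrt d$ for some $k\in\delta\mathbb Z\cap[0,2]$.

If $\|W-kW'\|_F>10\delta\sqrt d$, this has probability at most $e^{-c\delta^2d}$, by Gaussian concentration and $\|W-kW'\|_{\rm op}\le4$. By (11), for each $k$ and $W'$, the remaining $W$ have $\nu$-measure at most
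$$L^{(1-4\epsilon)d^2}(C\delta L^\epsilon)^{d^2}=(CL^{-2\epsilon})^{d^2}.$$
Sum over the $O(L)$ values of $k$. ∎

For a fresh prompt, write
$$\Lambda/a=\gamma_dG_W+\xi_W,\qquad G_W=\sqrt d\,w^\top u/\rho.$$
With overwhelming probability, $|\sqrt d\,u/\rho-x_q|\le CL^{-\epsilon}\sqrt d$. Hence
$$\mathbb P(|G_W-G|>L^{-\epsilon/2})\le e^{-cL^\epsilon}. \tag{18}$$

By Lemmas 1 and 4(b), the pair $(\xi_W,\xi_{W'})$ can be replaced by the corresponding $(T,T')$, with polynomially small error and failure probability. For a far pair, the covariance bound in Lemma 4(d) is $2e^{-cL^{2\epsilon}}$. In particular, $(G,Y,\xi_W,\xi_{W'})$ tends in law to $(G,Y,\xi,\xi')$ with independent noises, uniformly over far pairs.

Expanding squares now gives two estimates, both uniform over diffuse $\nu$. First, take a fixed number $k$ of fresh prompts, with query labels $Y_j$, and an open convex set $O\subset\mathbb R^k$. Then
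$$\nu\big\{(Y_j\tanh(\Lambda_j)/a)_{j\le k}\in O\big\}-\mathbb P\big((\gamma X_j+\xi_j)_{j\le k}\in O\mid X_1,\dots,X_k\big)\to0\quad\text{in }L^2. \tag{19}$$
Second, let $\varphi$ be $1$-Lipschitz with values in $[0,1]$, possibly depending on $(G,Y)$. Then
$$\mathbb E\Big(\int\big[\varphi(\xi_W)-\mathbb E_T\varphi(T)\big]\,d\nu(W)\Big)^2\le e^{-cL^\epsilon}. \tag{20}$$
Here $T$ is computed at $R=|u|$ if $|R/\rho-1|\le d^{-1/8}$, and at $\rho$ otherwise.

### Step 2. Exact separation

**Lemma 9.** *If $B>B_c$, the training set is separable with probability tending to one.*

*Proof.* With long contexts take $\gamma=\gamma_*$. Then $\mathbb E[-\log F(\gamma X)]=B_c$ in both regimes. Choose $\epsilon$ with $(1-4\epsilon)B>B_c$. For diffuse $\nu$ and a fresh prompt, let $Z=\nu\{Y\Lambda>0\}$. By (19), $Z-F(\gamma X)\to0$ in probability. We need two bounds on the lower tail of $Z$.

*First bound.* Let $x=(\gamma+1)(|G|+1)$, and use $\varphi(z)=\min\{1,(Yz-x)_+\}$ in (20). For $|G|\le\log L$, Lemma 4(c) gives $\mathbb E_T\varphi(T)\ge e^{-C(1+|G|^3)}$. This is much larger than any fixed power of $e^{-cL^\epsilon}$. By (18), (20) and Markov's inequality,
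$$\mathbb P\big(-\log Z>C(1+|G|^3)\big)\le L^{-10}. \tag{21}$$

*Second bound.* Draw $k=\lceil e^{L^5}\rceil$ matrices from $\nu$. By Lemma 8, except with superpolynomially small probability, their query directions $e_j$ are pairwise $\delta$ apart. Likewise, all their query norms exceed $\rho/2$, and some context token $i$ has $y_i=Y$.

Condition on $w$, $x_q$, all labels and these matrices. The context covariates are independent, each with density at most twice the Gaussian density. By (T3) and Gaussian concentration, there is $b=cL^{3/2}$ such that $\max_je_j^\top x_i\ge2b$ except with probability $2e^{-cL^3}$.

The maximising index is independent of the other tokens. Their projections on that direction are all at most $b$, except with probability $2\ell e^{-b^2/2}$. Since $\rho b/2>\log\ell$, token $i$ then receives most of the attention, and that head is correct. Thus $\mathbb E(1-Z)^k\le n^{-2}$, which implies
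$$\mathbb P(-\log Z>L^6)\le4n^{-2}. \tag{22}$$

By (21), $\mathbb E\min\{-\log Z,L^6\}\le B_c+o(1)$ uniformly over diffuse $\nu$.

Start from $\nu_0$ and condition successively on classifying each training prompt correctly. Stop if the measure ceases to be diffuse or nothing survives. By (22), with high probability no step has $-\log Z>L^6$. By Chebyshev's inequality for martingales, the sum of $-\log Z$ over the steps taken is at most $(B_c+o_P(1))n$. This sum bounds the log-density of the final measure, and it is below $(1-4\epsilon)d^2\log L$. With high probability the process therefore never stops, and a set of positive measure separates the data. ∎

### Step 3. The training loss

**Lemma 10.** *Let $s>0$. Take $m>0$ for long contexts and $m=0$ for proportional contexts. For all three heads, $\inf\widehat{\mathcal L}\le J(m,s)+o_P(1)$.*

*Proof.* Take $\gamma=m/s$ and $v=s/a$, and fix $\eta>0$. By (15), some $Q_\lambda$ has cost $B_0<B$ and mean loss below $J(m,s)+\eta$. Choose $B_1$ and $\epsilon$ with $B_0<B_1<(1-4\epsilon)B$. Put
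$$O=\Big\{z\in\mathbb R^k:-\frac1k\sum_j\log\sigma(sz_j)<J(m,s)+\eta\Big\}.$$
Draw each $\xi_j$ from $Q_\lambda(\cdot\mid X_j)$. By the law of large numbers, with probability tending to one as $k\to\infty$, the vector $(\gamma X_j+\xi_j)_j$ lies in $O$ and the likelihood ratio is at most $e^{kB_1}/4$. So the conditional probability in (19) is at least $2e^{-kB_1}$, except with probability $\eta_k\to0$.

Start from $\nu_0$ and process the prompts in blocks of $k$. Call a block *good* if the event in (19) has mass at least $e^{-kB_1}$, and in that case condition on it. In a bad block, or the last incomplete block, condition on the block loss being at most twice its mean under the current measure. This retains mass at least $1/2\ge e^{-kB_1}$.

The density never exceeds $e^{(n+k)B_1}$, so all the measures are diffuse. Each full block is therefore bad with conditional probability at most $\eta_k+o(1)$. Any surviving matrix has average loss below $J(m,s)+\eta$ on the good blocks. By (17), the expected contribution of the other blocks to $\widehat{\mathcal L}$ vanishes as $d\to\infty$ and then $k\to\infty$. Markov's inequality completes the proof. ∎

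## Appendix E: Proofs of Results 2–4

### Step 1. Limit points

By (T4), the joint distribution functions of $(Y,S,R)$ under $\mathbb P_n$ and $\mathbb P$ differ by $o_P(1)$, uniformly in $\Theta$.

It suffices to argue along subsequences. Choose one on which this error, the optimisation error, and the errors in Lemmas 7 and 10 vanish almost surely, for countably many values of their parameters. Fix such a realisation. The selected heads are now a deterministic sequence, and we pass to further subsequences freely. Either $\rho$ is bounded or $\rho\to\infty$. Write $\mathcal L$ for the limiting training loss.

Absorb the sign of $v$ into $S$ and $N$. Given $x_q$, the pair $(G,S)$ is asymptotically standard Gaussian. Its correlation $\omega$ is the correspondingly signed cosine between $u$ and $x_q$. In the limit, given $\omega$, the variable $YS$ has density $\phi(z)(1+\mathsf T_\omega(z))$, with $\mathsf T$ as in (6).

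We have $\tanh(x+x')+\tanh(x-x')\le2\tanh x$ for $x\ge0$. Hence $\mathsf T_\omega(z)<\mathsf T_1(z)$ whenever $z>0$ and $\omega<1$. Since $\mathsf T_\omega$ is odd,
$$\mathbb E[f(YS)\mid\omega]\ge\mathbb Ef(X)\quad\text{for nonincreasing }f\ge0. \tag{23}$$
The inequality is strict if $\omega<1$ and $f$ is strictly decreasing and integrable.

**Bounded $\rho$.** Given $G$, the label $Y$ is independent of the logit. By Gibbs' inequality, the expectation in (13) is at least $H-\log(1+2e^{-K})$. Therefore
$$\mathcal L\ge H. \tag{24}$$

**Diverging $\rho$.** Here $R\to\infty$ in probability, by the small-ball estimate. We may assume that $(Y,S,b_d(R))$ converges in law to $(Y,S,b)$, with $b\in[0,\infty]$. For proportional contexts, set $b=\infty$. Since $b_d$ is monotone, the limit is the same under $\mathbb P_n$ and $\mathbb P$. Since $R$ is a function of $x_q$, inequality (23) also holds conditionally on $b$.

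The conditional expectations in (12) can now be evaluated by (9) and Lemma 5. If $b=\infty$ almost surely, symmetry makes the conditional mean of $\sigma(Yr)$ tend to $1/2$. Taking $\lambda=1$ and $\epsilon\downarrow0$ gives
$$\mathcal L\ge\log2-B. \tag{25}$$
By the same symmetry, the test classification error then tends to $1/2$.

### Step 2. Proof of Result 2

Lemma 9 gives one direction. For the other, consider a sequence of separating heads. Increasing $|v|$ sends their training loss to zero, so (24) excludes bounded $\rho$.

In (12), let $|v|\to\infty$, then $d\to\infty$, and then $\epsilon\downarrow0$. This gives
$$B\ge\mathbb E[-\log F(YS/b)]\ge B_c,$$
where the last step uses (23). Here $F(YS/b)$ means $1/2$ when $b=\infty$ and $\mathbf 1\{YS>0\}$ when $b=0$. So no such sequence exists when $B<B_c$. ∎

### Step 3. Proof of Result 3

Lemma 10 and Appendix C give $\inf\widehat{\mathcal L}\le J_*+o_P(1)$. This settles the case $B\ge B_c$.

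Let $B<B_c$ and take a trained head. By Result 1, $\mathcal L\le J_*<\min\{H,\log2-B\}$. By (24), $\rho\to\infty$. For a normalised or flat head, $R/\rho=1+O_P(d^{-1/4})$. Lemma 4(a) then shows that $b=\lim b_d(\rho)$ is deterministic, and (25) shows that it is finite.

Let $m=\lim|v|c_\beta\rho/\sqrt d\in[0,\infty]$. If $m=\infty$, then (12) and (23) give $\lambda\mathcal L+B\ge B_c$ for arbitrarily small $\lambda$, which is impossible. Hence $m<\infty$. With $s=mb$, the test logit tends in law to $mS+s\xi$, jointly with $(G,Y)$. By (12) and (23),
$$\lambda\mathcal L+B\ \ge\ -\mathbb E\log\mathbb E_\xi\big[\sigma(mYS+s\xi)^\lambda\big]\ \ge\ \Psi_{m,s}(\lambda).$$
This holds for every $\lambda>0$, by continuity from rational values. Thus $\mathcal L\ge J(m,s)\ge J_*$. It follows that $\mathcal L=J_*$ and $(m,s)\in\mathcal M$, so $m,s>0$.

At $\lambda=\lambda_B$, both displayed inequalities are equalities. The strict case of (23) forces $\omega=1$ almost surely, so $S=G$. This proves (a). Part (b) follows from continuity of the limiting law and the uniform integrability (17).

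Since $b=s/m\in(0,\infty)$, Lemma 5 gives $\rho^2/\log d\to2\kappa\vartheta_\kappa^2$, which is (c). This quantity is strictly increasing in $\kappa$. Apply Lemma 5 at the test length. Its noise ratio tends to $\infty$ if $\kappa'<\kappa$ and to $0$ if $\kappa'>\kappa$. Together with $S=G$, this proves (d). ∎

### Step 4. Proof of Result 4

Suppose first that $\rho$ is bounded. Given $x_q$, Lemma 1 and the central limit theorem give
$$\operatorname{sign}(v)\sqrt\ell\tanh\Lambda\approx c_\beta\sqrt\alpha\,RS+e^{R^2/2}G'$$
in law. Every limiting logit is therefore a mixture of variables $mU$, with $m\in[0,\infty]$ and $(G,U)$ a standard Gaussian pair. Their correlation $\chi$ obeys
$$\chi^2=\frac{\omega^2\alpha c_\beta^2R^2}{e^{R^2}+\alpha c_\beta^2R^2}\le\chi_*^2.$$

The loss of $mU$ is infinite if $m=\infty$. Otherwise it equals
$$\mathbb E\log\big(2\cosh(mU/2)\big)-m\chi c_\beta/2.$$
Its unique minimiser is $(m,\chi)=(m_*,\chi_*)$, where it equals $\mathcal E_*$. By (13), $\mathcal L\ge\mathcal E_*$, and equality forces the test law in (b).

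The head $A=I/\sqrt d$, $\rho=1$, $v=m_*\sqrt{\ell/(e+\alpha c_\beta^2)}$ has this limiting law. Its logit also has bounded second moment. This follows from Lemma 1 and the bound $\ell\,\mathbb E|\pi^0|^2\le C$ for $R\le2$, which holds because a quarter of the null scores are positive except with exponentially small probability. Its training loss therefore tends to $\mathcal E_*$.

Lemma 10 and (16) give the other upper bound, $(\log2-B)_+$. By (25), heads with $\rho\to\infty$ cannot beat that bound, and they have test error $1/2+o(1)$. Comparing the two branches proves the loss formula, (a) and (b).

On the bounded branch, (c) follows from the definition of $\mathcal E_*$. On the other branch, $\mathcal L=\log2-B$. Let $P$ be a limit in law of $\sigma(r)$ on fresh prompts. By blindness and the unconditional form of (12),
$$\lambda(\log2-B)+B\ge-\log\tfrac12\mathbb E\big[P^\lambda+(1-P)^\lambda\big]\qquad\text{for all }\lambda>0.$$
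The two sides agree at $\lambda=1$, so their derivatives agree there. Hence $\mathbb E\,h(P)=\log2-B$. ∎
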